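\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}

\title{\bf Minimax Excess Risk for Losses without Variance\\ on Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies risk minimization when the losses have only a $p$-th moment, $1<p\le 2$. Suppose the losses are indexed by a bounded metric space whose metric dominates their $L_p$ distances. For every such space, sample size and confidence level at least $4/5$, we determine the minimax excess risk up to universal constants. It is governed by a truncated version of Talagrand's functional $\gamma_q$, where $q=p/(p-1)$. We first sharpen the bound of Fang, Li and Samorodnitsky for the minimizer of Catoni's risk estimate. The range of entropy exponents for which the rate $n^{-1/q}$ is guaranteed grows from $(0,p)$ to $(0,q)$, and the confidence level no longer multiplies the complexity. This estimator is minimax optimal when sample $L_p$ distances are controlled, but it can be inconsistent when only population distances are. A chained Catoni estimator is optimal in both cases, with no envelope, sup-norm or norm-equivalence assumption.
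\end{abstract}

\section{Introduction}

Losses built from insurance claims, asset returns or importance weights often have a mean but no variance. Sample averages are then unreliable, and a natural remedy is to minimize a robust estimate of the risk, such as the one of \citet{Cat12}. This paper determines how the size of the class of losses affects the best possible accuracy.

Let $X,X_1,\dots,X_n$ be i.i.d., and let $\mathcal F=\{f_t:t\in T\}$ be a class of integrable losses. Write $m_t=\E f_t(X)$ and $m^*=\inf_t m_t$. Fix $p\in(1,2]$ and a failure probability $\delta$, and put
\[
q=\frac{p}{p-1},\qquad \ell=\log\frac2\delta .
\]
\citet{FLS23} assume $\sup_t\E|f_t(X)|^p\le v$ and study the minimizer $\hat t$ of Catoni's estimate with tuning parameter $\alpha$. Their main result (Theorem~4.2 there) requires a H\"older influence function and some restrictions on $(n,\alpha)$. Up to constants, it states that with probability $1-2\delta$,
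\begin{equation}\label{eq:FLS}
m_{\hat t}-m^*\lesssim \alpha^{p-1}v+\frac{\ell}{\alpha n}
+\ell\left(\frac{\alpha^{p/2-1}}{n}\gamma_{1,p}(T,D)+\sqrt{\frac{\alpha^{p-2}}{n}}\,\gamma_{2,p}(T,d_p)\right).
\end{equation}
Here $d_p$ and $D$ are the $L_p$ and $L_\infty$ distances between losses, and the chaining functionals are recalled in \eqref{eq:gamma}. Their Theorem~4.3 avoids $D$ by using a quantile of $\gamma_{2,p}(T,d_{X,p})$, where $d_{X,p}$ is the sample $L_p$ distance.

These bounds have two main limitations. If the metric entropy at scale $\epsilon$ is of order $\epsilon^{-\tau}$, then $\gamma_{2,p}$ is infinite for $\tau>p$. Also, \eqref{eq:FLS} is finite only if all differences $f_s-f_t$ are bounded, so that the heavy tail is common to all losses. We show that the correct quantity is
\begin{equation}\label{eq:Psi}
\Psi_{n,\delta}(T,d)=\Gamma_n(T,d)+\diam_d(T)\min\{1,\ell/n\}^{1/q},
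\end{equation}
where $\Gamma_n$, defined in \eqref{eq:Gamma}, is a version of $n^{-1/q}\gamma_q$ in which the chain stops at nets of size $e^n$. There are three results.
\begin{enumerate}
\item For the same estimator $\hat t$, we prove a bound that implies \eqref{eq:FLS} without the factor $\ell$ before the bracket and without the side conditions. We also prove a bound whose complexity term is $\E\,\Gamma_n(T,d_{X,p})$ (Theorems~\ref{thm:catoni}, \ref{thm:Q1} and \ref{thm:Q2}).
\item If a metric $d\ge d_p$ is known, a chained Catoni estimator has excess risk at most $C\Psi_{n,\delta}(T,d)$ under no further assumption (Theorem~\ref{thm:chain}).
\item On \emph{every} bounded metric space, no procedure can guarantee less than $c\Psi_{n,\delta}(T,d)$, even when the sample distances are controlled too (Theorem~\ref{thm:lower}).
\end{enumerate}
The constants $c$ and $C$ do not depend even on $p$. For entropy exponent $\tau\ne q$, the minimax rate is therefore $n^{-1/\max\{q,\tau\}}$. When $p=1.1$, for instance, the rate $n^{-1/q}$ holds for all $\tau<11$, while \eqref{eq:FLS} is infinite for $\tau>1.1$.

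\medskip\noindent\textbf{Generic Example}.
Let $X=(Z,Y)$ and let $f_g(X)=L(g(Z),Y)$ be the loss of a predictor $g$. Suppose $|L(a,y)-L(b,y)|\le H(y)|a-b|$ and $\E[H(Y)^p\mid Z]\le1$. If the law of $Z$ is bounded above by a known measure $\lambda$, then $d(g,g')=\|g-g'\|_{L_p(\lambda)}$ is known and dominates $d_p$. The distance $D$ is typically infinite when $H$ is unbounded.

\medskip\noindent\textbf{Literature Review}.
Minimization of Catoni's estimate was introduced by \citet{BJL15} under finite variance. For $p<2$, \citet{CJLX21} and \citet{XYYZ22} analyze log-truncated losses. Work on general classes follows two lines; see Table~\ref{tab:summary}.

The first line measures the class on the sample. \citet{Min18} and \citet{OR23} bound the uniform error of robust mean estimators by a Rademacher-type average plus a confidence term. The latter paper treats trimmed means and allows $p<2$. \citet{EEP26} give a one-sided bound of this kind for nonnegative losses. \citet{HP25} analyze median-of-means through a cover at one scale, which corresponds to the rate $n^{-1/(q+\tau)}$. \citet{DLX25} prove maximal inequalities for $p<2$ that use an envelope and either sample entropy or weighted sup-norm entropy.

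The second line uses prior information on population distances. \citet{BM25} introduced the idea of estimating each link of a generic chain robustly. They obtain Gaussian-width bounds from an $L_2$ distance oracle and an $L_4$--$L_2$ norm equivalence. \citet{Men26} proves localized learning bounds under assumptions of the same kind. Our chained estimator carries their idea to infinite variance.

On the lower-bound side, \citet{DLLO16} treat a single mean, \citet{CTBJ22} treat Euclidean means with $p<2$, and \citet{DL22} treat Gaussian vectors in general norms. We know of no earlier lower bound for heavy-tailed risk minimization that is sharp on every metric space. The pairing of $L_p$ with $\gamma_q$ is familiar from $p$-stable processes \citep{MP84,Tal88}, where it gives a necessary condition for boundedness.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Information on the class & Finite variance & $1<p<2$\\
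\midrule
Sample or sup-norm complexity & \citet{BJL15} & \citet{FLS23}\\
 & \citet{Min18} & \citet{OR23}\\
 & & Theorems~\ref{thm:Q1}, \ref{thm:Q2} and \ref{thm:lower}\\
\midrule
Population metric only & \citet{BM25} & Theorems~\ref{thm:chain} and \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{The closest results for general classes.}\label{tab:summary}
\end{table}

\noindent\textbf{Technical Overview}.
Catoni's analysis of one mean rests on $\E\prod_i(1+y(X_i))\le\exp(n\E y(X))$. We prove a version with a supremum over $y$ inside the expectation. It separates confidence from complexity, even for unbounded influence functions. The complexity term is then chained with increments of size $(u/n)^{1/q}d$ at probability $e^{-u}$. This amounts to choosing a separate truncation level for each link, whereas the H\"older argument behind \eqref{eq:FLS} uses the level $1/\alpha$ for all links.

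For the lower bound, we extract a weighted tree from $(T,d)$ using a theorem of \citet{MN13}. Each node receives a rare loss of large size and random sign, and the signs are biased along one hidden path. The rarity is matched to the weight of the node. A learner then often misses the path near the root, and when it does, it pays at all scales at once.

\medskip\noindent\textbf{Notations}.
We take $T$ countable to avoid measurability questions, and $\delta\in(0,1/5]$. The letters $c,C$ denote positive universal constants. The three distances are
\[
d_p(s,t)=\|f_s-f_t\|_{L_p},\quad D(s,t)=\|f_s-f_t\|_{L_\infty},\quad
d_{X,p}(s,t)=\Big(\frac1n\sum_{i=1}^n|f_s(X_i)-f_t(X_i)|^p\Big)^{1/p}.
\]
Balls $B(t,r)$ are closed, $N(T,d,\epsilon)$ is the covering number, and $x_\pm=\max\{\pm x,0\}$.

\medskip\noindent\textbf{Organization}.
Section~\ref{sec:catoni} gives the uniform form of Catoni's inequality. Sections~\ref{sec:mf} and~\ref{sec:Q} bound the excess risk of $\hat t$. Section~\ref{sec:minimax} determines the minimax risk, Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

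\section{Catoni's Estimator over a Class}\label{sec:catoni}

An influence function is a continuous non-decreasing $\phi:\R\to\R$ with
\begin{equation}\label{eq:phi}
-\log(1-x+|x|^p)\le\phi(x)\le\log(1+x+|x|^p).
\end{equation}
\citet{FLS23} use a coefficient $C_p\le1$ in front of $|x|^p$, so the functions allowed in \eqref{eq:FLS} are covered. By \eqref{eq:phi} and monotonicity, $\phi(x)$ has the sign of $x$. For $\alpha>0$, let $\hat\mu_t$ be any root of
\[
\hat r_t(\mu)=\sum_{i=1}^n\phi\big(\alpha(f_t(X_i)-\mu)\big),
\]
and let $\hat t$ minimize $\hat\mu_t$ over $T$.

\begin{lemma}\label{lem:product}
For any countable family of integrable functions $y_t$ with values in $(-1,\infty)$,
\[
\log\E\sup_t\prod_{i=1}^n\big(1+y_t(X_i)\big)\le\E\sup_t\sum_{i=1}^ny_t(X_i)+\frac n2\sup_t\E\big[y_t(X)_-^2\big].
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:product} is a relative of the inequality of \citet{Tal96}, and its proof by induction over convex functions is in the tradition of infimum-convolution arguments \citep{Sam07}. For positive multiples of indicators it gives the Poisson-type bound known for self-bounding functions \citep{BLM13}. What matters here is that the $y_t$ need not be bounded above.
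\end{remark}

We apply the lemma through the function $\psi(x)=\sqrt{1+x+|x|^p}-1$. By \eqref{eq:phi}, it satisfies $e^{-\phi(x)/2}\le1+\psi(-x)$.

\begin{lemma}\label{lem:psi}
For all real $x,y$, we have $-1<\psi(x)\le(x+|x|^p)/2$, $\psi(x)_-^2\le|x|^p$, and
\[
|\psi(x)-\psi(y)|\le\min\{2|x-y|,\ 12|x-y|^{p/2}\}.
\]
\end{lemma}

\section{Bounding $m_{\hat t}-m^*$}\label{sec:mf}

Following \citet{BJL15}, we compare all the functions $\hat r_t$ at one deterministic level slightly above $m^*$. The class then enters only through an expectation,
\[
Q_\alpha=\sup_{\mu\in\R}\ \E\sup_{t\in T}\frac1{n\alpha}\sum_{i=1}^n\Big\{\psi\big(\alpha(\mu-f_t(X_i))\big)-\E\psi\big(\alpha(\mu-f_t(X))\big)\Big\}\ \ge0 .
\]

\begin{theorem}\label{thm:catoni}
Suppose $\sup_t\E|f_t(X)|^p\le v$. For every $n$, every $\alpha>0$ and every influence function, with probability at least $1-\delta$,
\[
m_{\hat t}-m^*\le16\alpha^{p-1}v+\frac{4\ell}{\alpha n}+4Q_\alpha .
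\]
If $\hat t$ minimizes $\hat\mu_t$ only up to an error $\zeta\ge0$, the bound increases by $\zeta$.
\end{theorem}

For $\alpha=(\ell/(nv))^{1/p}$, the first two terms add up to $20v^{1/p}(\ell/n)^{1/q}$. This choice uses no information on the size of the class.

\section{Working with $Q_\alpha$}\label{sec:Q}

A sequence of increasingly fine partitions $(\mathcal A_j)$ of $T$ is admissible if $\mathcal A_0=\{T\}$ and $|\mathcal A_j|\le2^{2^j}$. With $A_j(t)$ the cell containing $t$, the functionals in \eqref{eq:FLS} are
\begin{equation}\label{eq:gamma}
\gamma_{\beta,p}(T,d)=\inf_{(\mathcal A_j)}\sup_t\sum_{j\ge0}2^{j/\beta}\big(\diam_dA_j(t)\big)^{p/2}.
\end{equation}
Talagrand's functional is $\gamma_\beta=\gamma_{\beta,2}$.

Let $K$ be the largest integer with $2^{Kq}\le n$. A \emph{net sequence} consists of nonempty sets $T_0,\dots,T_K\subset T$ with $|T_0|=1$ and $|T_k|\le\exp(2^{kq})$. Define
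\begin{equation}\label{eq:Gamma}
G_k=n^{-1/q}\sup_{t\in T}\sum_{j=k}^K2^j\,d(t,T_j),\qquad \Gamma_n(T,d)=\inf_{(T_k)}G_0 .
\end{equation}
Taking one point from each cell of $\mathcal A_{\lfloor kq\rfloor}$ shows that $\Gamma_n\le2n^{-1/q}\gamma_q$. Unlike $\gamma_q$, the quantity $\Gamma_n$ is finite on every bounded space.

\subsection{Bound 1: population and sup-norm distances}

\begin{theorem}\label{thm:Q1}
Let $D_\alpha=\min\{D,\alpha^{p/2-1}D^{p/2}\}$. Then
\[
Q_\alpha\le C\left(\frac{\gamma_q(T,d_p)}{n^{1/q}}+\frac{\gamma_1(T,D_\alpha)}n\right).
\]
Moreover, $\gamma_1(T,D_\alpha)\le\alpha^{p/2-1}\gamma_{1,p}(T,D)$, and if $\sup_t\E|f_t(X)|^p\le v$, then
\begin{equation}\label{eq:compare}
\frac{\gamma_q(T,d_p)}{n^{1/q}}\le4q\,\alpha^{p-1}v+2\sqrt{\frac{\alpha^{p-2}}n}\,\gamma_{2,p}(T,d_p).
\end{equation}
\end{theorem}

Thus Theorems~\ref{thm:catoni} and~\ref{thm:Q1} imply \eqref{eq:FLS} for all $n$ and $\alpha$, with the factor $\ell$ before the bracket removed and a constant depending only on $p$. The left side of \eqref{eq:compare} can be finite when the right side is infinite; see Section~\ref{sec:example}.

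\subsection{Bound 2: sample distances}

\begin{theorem}\label{thm:Q2}
Let $\varepsilon_1,\dots,\varepsilon_n$ be fair signs, independent of each other and of the sample. For every $\alpha>0$,
\[
Q_\alpha\le4\,\E\sup_t\frac1n\sum_{i=1}^n\varepsilon_if_t(X_i)\le C\,\E\,\Gamma_n(T,d_{X,p}).
\]
\end{theorem}

\begin{remark}
Theorem~4.3 of \citet{FLS23} involves the $(1-\delta/8)$-quantile of $\gamma_{2,p}(T,d_{X,p})$, which can grow polynomially in $1/\delta$. The complexity above does not depend on $\delta$, although we do not claim that it is smaller in every instance. The first inequality gives Catoni's estimator a Rademacher bound of the type proved for trimmed means by \citet{OR23}. The second rests on a classical tail bound for Rademacher sums with $\ell_p$ coefficients \citep{MP84}.
\end{remark}

\subsection{Population distances alone do not suffice for $\hat t$}

A variant of the usual overfitting example shows that the term involving $D$ cannot simply be deleted.

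\begin{proposition}\label{prop:fail}
There are a law of $X$ and a countable class of $[0,1]$-valued losses with $\log N(T,d_p,\epsilon)\le C\log^2(2/\epsilon)$ for $\epsilon\le1$, such that $m_{\hat t}-m^*\ge1/4$ for every sample, every $n$ and every $\alpha$. The same holds for minimizers of the sample mean, the trimmed mean and median-of-means.
\end{proposition}

For this class, $\gamma_{2,p}(T,d_p)$ and $\gamma_q(T,d_p)$ are both finite.

\section{The Minimax Excess Risk}\label{sec:minimax}

In this section $(T,d)$ is a countable metric space with diameter $\Delta\in(0,\infty)$, and $d$ is known to the learner. The only assumption on the integrable losses is
\begin{equation}\label{eq:pop}
d_p(s,t)\le d(s,t)\qquad\text{for all }s,t\in T.
\end{equation}

\subsection{A chained Catoni estimator}

Fix a net sequence. Call a level $k\le K$ \emph{active} if $2^{kq}\ge\ell$. Since $\ell>1$, active levels have $k\ge1$. The estimator $\check t$ is defined as follows.
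\begin{enumerate}
\item For each active $k$ and each pair of distinct points $s\in T_k$, $s'\in T_{k-1}\cup T_k$, compute
\[
\hat\mu_k(s,s')=\frac1{n\alpha}\sum_{i=1}^n\phi\big(\alpha(f_s(X_i)-f_{s'}(X_i))\big),\qquad
\alpha=\frac{(4\cdot2^{kq}/n)^{1/p}}{d(s,s')}.
\]
\item Find a function $M:\bigcup_kT_k\to\R$, say the one of least Euclidean norm, such that for all these $k,s,s'$,
\begin{equation}\label{eq:LP}
|M(s)-M(s')-\hat\mu_k(s,s')|\le4n^{-1/q}2^kd(s,s').
\end{equation}
If there is none, set $M=0$.
\item Return a minimizer $\check t$ of $M$ over $T_K$.
\end{enumerate}

\begin{theorem}\label{thm:chain}
Under \eqref{eq:pop}, with probability at least $1-\delta$, for all $t\in T$ and all $0\le k\le K$,
\begin{equation}\label{eq:local}
m_{\check t}-m_t\le66\,G_k+16\,n^{-1/q}\max\{2^k,\ell^{1/q}\}\,d(\check t,t).
\end{equation}
In particular, if the net sequence has $G_0\le2\Gamma_n(T,d)$, then $m_{\check t}-m^*\le132\,\Psi_{n,\delta}(T,d)$ on this event.
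\end{theorem}

\subsection{A matching lower bound}

Consider the stronger assumption
\begin{equation}\label{eq:sam}
\E\sup_{s\ne t}\left(\frac{d_{X,p}(s,t)}{d(s,t)}\right)^p\le1,\qquad\sup_t\E|f_t(X)|^p\le\Delta^p .
\end{equation}
It implies \eqref{eq:pop}, because $\E\,d_{X,p}(s,t)^p=d_p(s,t)^p$.

\begin{theorem}\label{thm:lower}
For every $(T,d)$, $p\in(1,2]$, $n\ge1$ and $\delta\in(0,1/5]$, there are losses $(f_t)_{t\in T}$ and finitely many laws satisfying \eqref{eq:sam} with the following property. For every $T$-valued procedure $\tilde t$, possibly randomized, one of these laws has
\[
\PP\big(m_{\tilde t}-m^*\ge c\,\Psi_{n,\delta}(T,d)\big)>\delta .
\]
\end{theorem}

Define the \emph{minimax excess risk} under an assumption as the infimum of all $\epsilon$ with this property: for every class of losses indexed by $T$, some procedure has excess risk at most $\epsilon$ with probability at least $1-\delta$ under all laws satisfying the assumption.

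\begin{corollary}\label{cor:minimax}
Under either \eqref{eq:pop} or \eqref{eq:sam}, the minimax excess risk lies between $c\Psi_{n,\delta}(T,d)$ and $C\Psi_{n,\delta}(T,d)$. The estimator $\check t$ attains the upper bound in both cases. Under \eqref{eq:sam}, so does $\hat t$ with $\alpha=(\ell/n)^{1/p}/\Delta$.
\end{corollary}

\section{Illustrative Examples}\label{sec:example}

\noindent\textbf{Polynomial entropy.}
Suppose $T$ is bounded and $\log N(T,d,\epsilon)\asymp\epsilon^{-\tau}$ as $\epsilon\to0$. Here implied constants may depend on $p$ and on the space. The best sets $T_k$ have $\sup_td(t,T_k)\asymp2^{-kq/\tau}$, so for $n\ge2$,
\[
\Gamma_n(T,d)\lesssim n^{-1/q}\sum_{k=0}^K2^{k(1-q/\tau)}\asymp
\begin{cases}n^{-1/q},&\tau<q,\\ n^{-1/q}\log n,&\tau=q,\\ n^{-1/\tau},&\tau>q.\end{cases}
\]
The terms $j=0$ and $j=K$ in \eqref{eq:Gamma} show that the first and third cases are exact. In contrast, $\gamma_{2,p}(T,d)\gtrsim\sup_j2^{j(1-p/\tau)/2}$, which is infinite for $\tau>p$.

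\medskip\noindent\textbf{$L_2$ regression.}
Let $f_g(z,y)=(g(z)-y)^2$, where $|g|\le1$ and $\E|f_g|^p\le v$ for all $g\in\mathcal G$. We have $|f_g-f_{g'}|\le2(1+|y|)\|g-g'\|_\infty$. Theorems~\ref{thm:catoni} and~\ref{thm:Q2}, with $\alpha=(\ell/(nv))^{1/p}$, give
\[
m_{\hat g}-m^*\le20v^{1/p}(\ell/n)^{1/q}+C(1+\|Y\|_{L_p})\,\Gamma_n(\mathcal G,\|\cdot\|_\infty)
\]
with probability at least $1-\delta$. A Lipschitz ball on $[0,1]^2$ has $\tau=2$, so the rate is $n^{-1/q}$ for every $p<2$. For this class the bound in Proposition~5.2 of \citet{FLS23} is infinite for every $p<2$.

\medskip\noindent\textbf{Parametric classes.}
Let $T$ be dense in the unit ball of any norm on $\R^V$, with $d$ the norm distance. Volume comparison gives $N(T,d,\epsilon)\le(3/\epsilon)^V$ for $\epsilon\le1$, and $N(T,d,1/2)\ge2^V$. Inserting these in \eqref{eq:Gamma} gives
\[
\Psi_{n,\delta}(T,d)\asymp\min\{1,(V+\ell)/n\}^{1/q}
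\]
with universal constants. There is no logarithm of $n$, and the map $t\mapsto f_t(x)$ need not be convex or continuous.

\medskip\noindent\textbf{Fast rates.}
In the first example, let $\tau<q$ and assume \eqref{eq:pop}. Suppose a minimizer $t^*$ satisfies $d(t,t^*)\lesssim(m_t-m^*)^\kappa$ for all $t$ and some $\kappa\in(0,1)$. We have $G_k\lesssim n^{-1/q}2^{k(1-q/\tau)}$. Put $\epsilon_n=n^{-1/(q(1-\kappa)+\kappa\tau)}$, and apply \eqref{eq:local} with $t=t^*$ and $2^{kq}\asymp\epsilon_n^{-\kappa\tau}$. The excess risk $\mathcal E$ of $\check t$ then satisfies $\mathcal E\lesssim\epsilon_n+(\epsilon_n^{1-\kappa}+(\ell/n)^{1/q})\mathcal E^\kappa$. Hence
\[
m_{\check t}-m^*\lesssim n^{-1/(q(1-\kappa)+\kappa\tau)}+(\ell/n)^{1/(q(1-\kappa))}.
\]
This is faster than $n^{-1/q}$, and the estimator does not need to know $\kappa$.

\section{Conclusions}\label{sec:conclusion}

For losses with a $p$-th moment, the excess risk that a metric can guarantee is $\Psi_{n,\delta}$, up to universal constants. Minimizing Catoni's estimate attains it when the metric controls sample distances. When it controls only population distances, that estimator can fail, and the chained estimator attains the same order. The lower bound is a worst case over losses compatible with the metric, so a particular class may be easier. The chained estimator needs a known metric and may use exponentially large nets. We make no claim about its computational efficiency.

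\appendix

\section{Proof of Results in Section~\ref{sec:catoni}}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
By monotone convergence, we may assume that the family has $N<\infty$ members. Let $Y_i=(y_t(X_i))_t\in\R^N$ and $\sigma^2=\max_t\E[y_t(X)_-^2]$. Logarithms and addition of scalars act on vectors coordinatewise. Call $F:\R^N\to\R$ \emph{regular} if it is convex, non-decreasing in each coordinate, and satisfies $F(z+a)=F(z)+a$ for all scalars $a$. Such a function is Lipschitz. We claim that
\begin{equation}\label{eq:onestep}
\E\exp F(\log(1+Y_1))\le\exp\big(\E F(Y_1)+\sigma^2/2\big).
\end{equation}

Subtracting a constant, assume $F(0)=0$. Fix $y\in(-1,\infty)^N$ and put $a=F(y)$, so that $F(y-a)=0$. If $a\ge0$, concavity of the logarithm and then convexity of $F$ give
\[
F(\log(1+y))\le\log(1+a)+F\Big(\frac{y-a}{1+a}\Big)\le\log(1+a)+\frac{F(y-a)+aF(0)}{1+a}=\log(1+a).
\]
If $a<0$, then $F(\log(1+y))\le F(y)=a$ and $e^a\le1+a+a^2/2$. In both cases,
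\[
\exp F(\log(1+y))\le1+F(y)+F(y)_-^2/2 .
\]
By regularity, a subgradient $\omega$ of $F$ at $0$ is a probability vector. Since $F(y)\ge\langle\omega,y\rangle$, Jensen's inequality gives $F(y)_-^2\le\sum_t\omega_t(y_t)_-^2$. Taking expectations and using $1+x\le e^x$ proves \eqref{eq:onestep}.

The functions $F_k(z)=\E\max_t(z+Y_{k+1}+\dots+Y_n)_t$ are regular. Let $Z_k=\sum_{i\le k}\log(1+Y_i)$. Applying \eqref{eq:onestep} conditionally to $F_k(Z_{k-1}+\cdot)$ gives
\[
\E e^{F_k(Z_k)}\le e^{\sigma^2/2}\,\E e^{F_{k-1}(Z_{k-1})}.
\]
Iterating from $k=n$ down to $k=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Put $a=|x|^{p-1}$ and $R=1+x+|x|^p$. If $|x|\le1$, then $R\ge1-|x|+x^2\ge3/4$. If $|x|\ge1$, then
\[
R\ge1+|x|(a-1)\ge1+a(a-1)\ge3a^2/4 .
\]
So $\psi>-1$, and the upper bound on $\psi$ is $\sqrt R\le(1+R)/2$. The function $\psi$ is negative only on $(-1,0)$. There $\sqrt R\ge1+x$, so $\psi(x)_-^2\le x^2\le|x|^p$.

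We have $\psi'(x)=(1+pa\,\mathrm{sign}(x))/(2\sqrt R)$, and the lower bounds on $R$ give $|\psi'|\le\sqrt3$. We also claim $|\psi'(x)|\le3|x|^{p/2-1}$.
\begin{itemize}
\item For $|x|\le e$, this follows from $\sqrt3\le3e^{-1/2}$.
\item For $x>e$, use $1+pa\le3a$ and $R\ge x^p$.
\item For $x<-e$, we have $a-1\ge p-1$, so $|1-pa|\le3(a-1)$. Also $R\ge|x|(a-1)$. Hence $|\psi'(x)|\le\frac32\sqrt{a/|x|}=\frac32|x|^{p/2-1}$.
\end{itemize}
The integral of $3|x|^{p/2-1}$ over an interval of length $h$ is at most $(12/p)(h/2)^{p/2}\le12h^{p/2}$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:mf}}

\begin{proof}[Proof of Theorem~\ref{thm:catoni}]
Set
\[
b=8\alpha^{p-1}v+\frac{2\ell}{\alpha n}+2Q_\alpha,\qquad\mu_0=m^*+b,\qquad T'=\{t:m_t>m^*+2b+\zeta\}.
\]
We must show that $\hat t\notin T'$, so assume $T'\ne\emptyset$. Since $|m_t|\le v^{1/p}$ for all $t$, both $\mu_0$ and $\mu_0+\zeta$ then lie in $[-v^{1/p},v^{1/p}]$. For either value of $\mu$ and every $t$, this gives $\E|f_t(X)-\mu|^p\le4v$.

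For $t\in T'$, let $g_t=\alpha(\mu_0+\zeta-f_t)$. Then $\E g_t\le-\alpha b$, and Lemma~\ref{lem:psi} gives
\[
\E\psi(g_t)\le-\alpha b/2+2\alpha^pv,\qquad\E[\psi(g_t)_-^2]\le4\alpha^pv .
\]
Lemma~\ref{lem:product} with $y_t=\psi(g_t)$ now yields
\[
\log\E\sup_{t\in T'}e^{-\hat r_t(\mu_0+\zeta)/2}\le n\alpha Q_\alpha-n\alpha b/2+4n\alpha^pv=-\ell .
\]
By Markov's inequality, with probability at least $1-\delta/2$, every $t\in T'$ has $\hat r_t(\mu_0+\zeta)>0$. As $\hat r_t$ is non-increasing, this means $\hat\mu_t>\mu_0+\zeta$.

Next fix $s$ with $m_s\le m^*+b/2$. By \eqref{eq:phi} and independence,
\[
\log\E e^{\hat r_s(\mu_0)}\le-n\alpha b/2+4n\alpha^pv\le-\ell .
\]
So with probability at least $1-\delta/2$, we have $\hat r_s(\mu_0)<0$ and hence $\hat\mu_s<\mu_0$. On the intersection of the two events, $\hat\mu_t>\hat\mu_s+\zeta$ for all $t\in T'$. Therefore $\hat t\notin T'$.
\end{proof}

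\section{Proof of Results in Section~\ref{sec:Q}}

\begin{proof}[Proof of Theorem~\ref{thm:Q1}]
Assume both functionals are finite. Admissible sequences restrict to subsets, so by monotone convergence we may take $T$ finite. Fix $\mu$, and let $Z_t$ be the centered process in the definition of $Q_\alpha$. Then $Z_s-Z_t$ is the centered sample mean of
\[
h=\alpha^{-1}\{\psi(\alpha(\mu-f_s))-\psi(\alpha(\mu-f_t))\}.
\]
Lemma~\ref{lem:psi} gives $\|h\|_p\le2d_p(s,t)$ and $\|h\|_\infty\le12D_\alpha(s,t)$. Since $\E h^2\le\|h\|_p^p\|h\|_\infty^{2-p}$, for every $u>0$,
\[
\sqrt{\frac un\E h^2}\le\Big((u/n)^{1/q}\|h\|_p\Big)^{p/2}\Big(\frac un\|h\|_\infty\Big)^{1-p/2}\le(u/n)^{1/q}\|h\|_p+\frac un\|h\|_\infty .
\]
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:mixed}
|Z_s-Z_t|\le C\big\{(u/n)^{1/q}d_p(s,t)+(u/n)D_\alpha(s,t)\big\}.
\end{equation}

Take admissible sequences that attain $\gamma_q(T,d_p)$ and $\gamma_1(T,D_\alpha)$ within a factor two. Their common refinement at level $j$ has at most $e^{2\cdot2^j}$ cells. Fix a point in each cell, and let $\pi_jt$ be the point in the cell of $t$. Apply \eqref{eq:mixed} to all pairs $(\pi_jt,\pi_{j-1}t)$, $j\ge1$, with $u=(3+x)2^j$ and $x\ge0$. The total failure probability is at most $\sum_{j\ge1}2e^{-(1+x)2^j}\le e^{-x}$.

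Both points of such a pair lie in the level-$(j-1)$ cell of $t$. Also $Z_t=Z_{\pi_jt}$ almost surely for large $j$, because $T$ is finite. Summing over $j$, with probability at least $1-e^{-x}$,
\[
\sup_t(Z_t-Z_{\pi_0t})\le C(3+x)\big\{n^{-1/q}\gamma_q(T,d_p)+n^{-1}\gamma_1(T,D_\alpha)\big\}.
\]
The point $\pi_0t$ does not depend on $t$, and $\E Z_{\pi_0t}=0$. Integrating over $x$ proves the first claim. The bound on $\gamma_1(T,D_\alpha)$ is immediate from \eqref{eq:gamma}.

For \eqref{eq:compare}, fix an admissible sequence and a point $t$. Put $x_j=2^j/n$ and $e_j=\diam_{d_p}A_j(t)\le2v^{1/p}$. The terms $x_j^{1/q}e_j$ with $x_j\le\alpha^pv$ sum to at most
\[
\frac{2v^{1/p}(\alpha^pv)^{1/q}}{1-2^{-1/q}}\le4q\,\alpha^{p-1}v .
\]
Each remaining term satisfies
\[
x_j^{1/q}e_j=x_j^{1/2}e_j^{p/2}\big(e_jx_j^{-1/p}\big)^{1-p/2}\le2\alpha^{p/2-1}x_j^{1/2}e_j^{p/2}.
\]
Sum over $j$, take the supremum over $t$, and optimize the sequence.
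\end{proof}

From now on, given a net sequence, $\pi_kt$ denotes a nearest point to $t$ in $T_k$. The triangle inequality and the bounds $1/2<n^{-1/q}2^K\le1$ give, for all $k\le K$,
\begin{equation}\label{eq:links}
n^{-1/q}\sum_{j=k+1}^K2^jd(\pi_jt,\pi_{j-1}t)\le3G_k,\qquad d(t,\pi_Kt)\le2G_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Q2}]
The map $z\mapsto\psi(\alpha(\mu-z))/\alpha$ is $2$-Lipschitz. Symmetrization and the contraction principle, both without absolute values \citep[Chapter~11]{BLM13}, each cost a factor two. This gives the first inequality.

Condition on the sample. Write $d=d_{X,p}$ and $Z_t=n^{-1}\sum_i\varepsilon_if_t(X_i)$. Always $|Z_s-Z_t|\le d(s,t)$. Fix $u>0$ and $s,t$ with $d(s,t)>0$. Put $a_i=f_s(X_i)-f_t(X_i)$ and $\lambda=(n/u)^{1/p}d(s,t)$. Then
\[
\frac1n\sum_i|a_i|\one\{|a_i|>\lambda\}\le d(s,t)^p\lambda^{1-p},\qquad
\frac1n\sum_ia_i^2\one\{|a_i|\le\lambda\}\le d(s,t)^p\lambda^{2-p}.
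\]
Bound the large coefficients by the first inequality, and apply Hoeffding's inequality to the others. This gives
\[
\PP_\varepsilon\big(|Z_s-Z_t|>3(u/n)^{1/q}d(s,t)\big)\le2e^{-u}.
\]
Take any net sequence. For $1\le j\le K$, apply this bound to all pairs in $T_j\times T_{j-1}$ with $u=(3+x)2^{jq}$. There are at most $e^{2\cdot2^{jq}}$ such pairs, so the total failure probability is at most $e^{-x}$. Outside the failure event, \eqref{eq:links} gives
\[
\sup_t(Z_t-Z_{\pi_0t})\le\big(9\sqrt{3+x}+2\big)G_0 .
\]
Integrate over $x$, optimize the net sequence, and average over the sample.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $X$ be uniform on $[0,1)$. The class consists of the constant $1/2$ and all functions $1-\one_A$, where, for some $k\ge4$, the set $A$ is a possibly empty union of at most $k$ dyadic intervals of length $2^{-k}$. Each function of the second kind has risk at least $1-k2^{-k}\ge3/4$, so $m^*=1/2$.

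The functions with $k>k_0$ lie within $L_p$ distance $(k2^{-k})^{1/2}\le2^{-k_0/4}$ of the constant $1$. There are at most $e^{Ck_0^2}$ others. This proves the entropy bound.

Every sample is contained in some $A$ with $k=\max\{n,4\}$. Each of the listed estimators assigns the value $0$ to this loss $1-\one_A$ and the value $1/2$ to the constant $1/2$. So none of them selects the constant $1/2$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Fix an active level $k$ and a pair $s,s'$ from the first step, with its value of $\alpha$. Put $u=4\cdot2^{kq}$. By \eqref{eq:phi} and \eqref{eq:pop},
\[
\E\exp\big(\pm n\alpha\{\hat\mu_k(s,s')-(m_s-m_{s'})\}\big)\le\exp\big(n\alpha^pd(s,s')^p\big).
\]
Hence, with probability at least $1-2e^{-u}$,
\[
|\hat\mu_k(s,s')-(m_s-m_{s'})|\le\alpha^{p-1}d(s,s')^p+\frac u{n\alpha}=2(u/n)^{1/q}d(s,s')\le4n^{-1/q}2^kd(s,s').
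\]
Level $k$ has at most $2e^{2\cdot2^{kq}}$ pairs. The total failure probability is thus at most
\[
\sum_{k\text{ active}}4e^{-2\cdot2^{kq}}\le4e^{-\ell}\sum_{k\ge1}e^{-4^k}\le\delta .
\]

Work on the complementary event. Then $s\mapsto m_s$ satisfies \eqref{eq:LP}, so the chosen $M$ does too. The error $Z=M-m$ therefore obeys $|Z(s)-Z(s')|\le8n^{-1/q}2^kd(s,s')$ for all pairs of each active level $k$. Fix an active $k$; all higher levels are active as well. By \eqref{eq:links} and the triangle inequality, for every $t$,
\[
|Z(\pi_Kt)-Z(\pi_kt)|\le24G_k,\qquad
|Z(\pi_k\check t)-Z(\pi_kt)|\le8n^{-1/q}2^kd(\check t,t)+16G_k .
\]
Since $\pi_K\check t=\check t$ and $M(\check t)\le M(\pi_Kt)$,
\[
m_{\check t}-m_t\le Z(\pi_Kt)-Z(\pi_K\check t)+d(t,\pi_Kt)\le66G_k+8n^{-1/q}2^kd(\check t,t).
\]

If $k$ is not active, apply this to the first active level $k'>k$. It has $2^{k'}\le2\ell^{1/q}$ and $G_{k'}\le G_k$, which gives \eqref{eq:local}. If no level is active, then $(\ell/n)^{1/q}>1/2$, and \eqref{eq:local} follows from $m_{\check t}-m_t\le d(\check t,t)$. The last claim follows from the case $k=0$ and the trivial bound $m_{\check t}-m^*\le\Delta$.
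\end{proof}

The lower bound uses the following result, which is Theorem~1.1 of \citet{MN13} with $\varepsilon=1/2$, specialized to finite spaces.

\begin{lemma}[Ultrametric skeleton]\label{lem:MN}
There is a universal $\Lambda\ge1$ with the following property. For every finite metric space $(S_1,d)$ and probability measure $\mu$ on it, there are a subset $S$, an ultrametric $\rho$ on $S$ with $\rho\le d\le\Lambda\rho$, and a probability measure $\nu$ on $S$ such that
\[
\nu(B(z,r))\le\mu(B(z,\Lambda r))^{1/2}\qquad\text{for all }z\in S_1,\ r\ge0 .
\]
The balls are taken in the metric $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Gamma=\Gamma_n(T,d)$ and $w(u)=\min\{1,u/n\}^{1/q}$ for $u\in[0,\infty]$. Thus $\Psi_{n,\delta}=\Gamma+\Delta w(\ell)$.

\medskip\noindent\textit{Step 1: the confidence term.}
This is the usual two-point argument \citep{DLLO16}. Fix $s_0\in T$ and let $\eta=\frac18\min\{1,\ell/n\}$. On $\{-1,0,1\}$, put $f_t(x)=\eta^{-1/p}x\,d(t,s_0)$. Let $P_\pm$ give mass $\eta$ to $\pm1$ and the rest to $0$. Both laws satisfy \eqref{eq:sam}, because $d_{X,p}(s,t)^p\le d(s,t)^p\sum_i|X_i|/(n\eta)$ and $\E|f_t|^p=d(t,s_0)^p$.

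The risks are $\pm\eta^{1/q}d(t,s_0)$. So the two excess risks of any point sum to $\eta^{1/q}\sup_td(t,s_0)\ge\eta^{1/q}\Delta/2$. Under both laws, the all-zero sample has probability
\[
(1-\eta)^n\ge e^{-2n\eta}\ge(\delta/2)^{1/4}>2\delta .
\]
Hence, under one of them, the excess risk is at least $\eta^{1/q}\Delta/4\ge\Delta w(\ell)/12$ with probability greater than $\delta$.

This proves the theorem when $\Gamma\le256\Lambda^2\Delta w(\ell)$. Since $w(\ell)\ge n^{-1/q}$, it remains to prove a lower bound $c\Gamma$ under the assumption
\begin{equation}\label{eq:large}
\Gamma>256\Lambda^2\Delta n^{-1/q}.
\end{equation}

\medskip\noindent\textit{Step 2: a measure that is spread out at all scales.}
There is a finite $S_0\subset T$ with $\Gamma_n(S_0,d)\ge\Gamma/8$. Indeed, if $T$ has a finite $(\Gamma/4)$-net $S_0$, then $n^{-1/q}\sum_{k\le K}2^k\le2$ gives $\Gamma\le\Gamma_n(S_0,d)+\Gamma/2$. Otherwise, take a finite set $S_0$ of more than $e^n$ points at mutual distances above $\Gamma/4$. The term $j=K$ in \eqref{eq:Gamma} then gives $\Gamma_n(S_0,d)\ge\Gamma/8$.

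For a probability measure $\mu$ on $S_0$ and $t\in S_0$, let
\[
I_t(\mu)=\int_0^\infty w\Big(\log\frac1{\mu(B(t,r))}\Big)\,dr .
\]
We claim that
\begin{equation}\label{eq:vitali}
\Gamma_n(S_0,d)\le\Delta n^{-1/q}+4\max_{t\in S_0}I_t(\mu).
\end{equation}
For $1\le k\le K$, let $\lambda_k(t)$ be the least $r\ge0$ with $\mu(B(t,r))\ge\exp(-2^{kq})$. Scan $S_0$ in increasing order of $\lambda_k$. Put $t$ in $T_k$ if $B(t,\lambda_k(t))$ is disjoint from the balls already chosen. Then $|T_k|\le\exp(2^{kq})$ and $d(t,T_k)\le2\lambda_k(t)$ for all $t\in S_0$. If $\lambda_k(t)>r$, then $2^{kq}\le\min\{n,\log(1/\mu(B(t,r)))\}$. Summing a geometric series gives
\[
n^{-1/q}\sum_{k=1}^K2^k\lambda_k(t)=\int_0^\infty n^{-1/q}\sum_{k=1}^K2^k\one\{\lambda_k(t)>r\}\,dr\le2I_t(\mu).
\]
With any singleton as $T_0$, this proves \eqref{eq:vitali}.

We next equalize the integrals by a fixed-point argument. A similar argument appears in \citet[Lemma~3.1]{MN13}, where it is credited to Bednorz and Ball. Each $I_t$ is continuous on the simplex of probability measures on $S_0$, because $w$ is continuous on $[0,\infty]$. Map $\mu$ to the set of probability measures carried by $\arg\max_tI_t(\mu)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\mu$. By \eqref{eq:large} and \eqref{eq:vitali},
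\begin{equation}\label{eq:spread}
I_z(\mu)=\max_tI_t(\mu)\ge\Gamma/64\qquad\text{for every $z$ in the support of }\mu .
\end{equation}

\medskip\noindent\textit{Step 3: a weighted tree.}
Apply Lemma~\ref{lem:MN} to the support of $\mu$, and delete from $S$ the points of zero $\nu$-mass. Let $r_j=2^{-j}\Delta$. The closed $\rho$-balls of radius $r_j$ form a partition $\mathcal P_j$ of $S$. These partitions are nested, $\mathcal P_0=\{S\}$, and all cells are singletons for large $j$. Let $A_j(z)$ be the cell of $z$. It is contained in $B(z,\Lambda r_j)$, and points in different cells of $\mathcal P_j$ are at $d$-distance more than $r_j$.

For a cell $A$, let $\theta(A)$ be the largest element of
\[
\{0\}\cup\{2^i/n:\ i=0,1,\dots,\lfloor\log_2n\rfloor\}
\]
that does not exceed $n^{-1}\log(1/\nu(A))$. Put $\theta_j(z)=\theta(A_j(z))$. This is non-decreasing in $j$, and $\theta_0(z)=0$. The rounding gives
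\[
w\big(\log(1/\nu(A))\big)\le2\theta(A)^{1/q}+n^{-1/q}.
\]
For $r\ge\Lambda^2r_j$, Lemma~\ref{lem:MN} gives $\mu(B(z,r))\ge\nu(A_j(z))^2$. Split $I_z(\mu)$ over the intervals $[\Lambda^2r_j,\Lambda^2r_{j-1})$ and use $w(2u)\le2w(u)$. We obtain
\[
I_z(\mu)\le2\Lambda^2\sum_{j\ge1}r_j\big(2\theta_j(z)^{1/q}+n^{-1/q}\big).
\]
Together with \eqref{eq:large} and \eqref{eq:spread}, this yields
\begin{equation}\label{eq:tree}
\sum_{j\ge1}r_j\theta_j(z)^{1/q}\ge\frac{\Gamma}{512\Lambda^2}\qquad\text{for all }z\in S .
\end{equation}

For $j\ge1$ and $A\in\mathcal P_j$ with parent $A'\in\mathcal P_{j-1}$, attach to $a=(j,A)$ the interval $J_a=(\theta(A'),\theta(A)]$. Call $a$ a \emph{node} if $J_a\ne\emptyset$, and write $a\ni z$ if $z\in A$. There are finitely many nodes, and each has length $|J_a|\ge\theta(A)/2$. For fixed $z$, the intervals $J_a$ with $a\ni z$ are disjoint.

\medskip\noindent\textit{Step 4: bump functions.}
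For $t\in T$, let $\bar t$ be a nearest point of $S$. For $x\ge0$, let $g_j(x)$ be the length of $(r_j/4,r_j/2]\cap(x,\infty)$. For a node $a=(j,A)$, define
\[
b_a(t)=g_j(d(t,S))\,\one\{\bar t\in A\}\in[0,r_j/4].
\]
We claim that
\begin{equation}\label{eq:bump}
\sum_a|b_a(s)-b_a(t)|\le3d(s,t).
\end{equation}
Put $x=d(s,S)$ and $y=d(t,S)$. The intervals $(r_j/4,r_j/2]$ are disjoint. So the levels at which $\bar s$ and $\bar t$ share a cell contribute at most $\sum_j|g_j(x)-g_j(y)|\le|x-y|\le d(s,t)$.

If $\bar s\ne\bar t$, let $j_0$ be the first level that separates them. The levels $j\ge j_0$ contribute at most $(r_{j_0}/2-x)_++(r_{j_0}/2-y)_+$. Each of these two terms is at most $d(s,t)$, because
\[
r_{j_0}<d(\bar s,\bar t)\le x+y+d(s,t)\le2\min\{x,y\}+2d(s,t).
\]
This proves \eqref{eq:bump}.

\medskip\noindent\textit{Step 5: the losses and the laws.}
An observation is $X=(U,(\sigma_a)_a)$, with $U\in(0,1]$ and one sign $\sigma_a$ for each node. Under a reference law $P_0$, the variable $U$ is uniform, the signs are fair, and all are independent. The functions $e_a(X)=\sigma_a\one\{U\in J_a\}$ are centered and orthogonal under $P_0$, with $\E_0e_a^2=|J_a|$. Define
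\[
f_t=-\frac1{18}\sum_a|J_a|^{-1/p}\,b_a(t)\,e_a,\qquad
\frac{dP_z}{dP_0}=1+\frac12\sum_{a\ni z}e_a\quad(z\in S).
\]
At most one term of the last sum is nonzero. Hence $P_z$ is a probability law, and $U$ is still uniform under it.

We check \eqref{eq:sam}. Minkowski's inequality gives $\|f_t\|_{L_p(P_z)}\le\frac1{18}\sum_ab_a(t)\le\Delta$. Let
\[
W=\max_{0\le i\le\log_2n}2^{-i}\,\#\{k\le n:U_k\le2^i/n\}.
\]
The $i$-th variable in the maximum has mean $1$ and variance at most $2^{-i}$. So $\E W\le1+(\sum_i2^{-i})^{1/2}<3$. For a node $a=(j,A)$, we have $J_a\subset(0,\theta(A)]$ and $|J_a|\ge\theta(A)/2$. Therefore $n^{-1}\sum_k|e_a(X_k)|^p\le2W|J_a|$. By Minkowski's inequality and \eqref{eq:bump},
\[
d_{X,p}(s,t)\le\tfrac16(2W)^{1/p}d(s,t)\qquad\text{for all }s,t .
\]
Since $6^{-p}\,\E[2W]\le1$, condition \eqref{eq:sam} holds.

Under $P_z$, orthogonality gives
\[
m_t=-\frac1{36}\sum_{a\ni z}|J_a|^{1/q}b_a(t).
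\]
For a node $a\ni z$ at level $j$, we have $b_a(z)=r_j/4\ge b_a(t)$, and $b_a(t)=0$ if $\bar t\notin A_j(z)$. Thus
\begin{equation}\label{eq:gap}
m_t-m^*\ge m_t-m_z\ge\frac1{144}\sum_{j:\ \bar t\notin A_j(z)}r_j\big(\theta_j(z)-\theta_{j-1}(z)\big)^{1/q}.
\end{equation}

Let $A(z,z')$ be the smallest cell containing $z$ and $z'$. Say that $t$ \emph{misses} $z$ if $\nu(A(z,\bar t))>1/e$. In that case $\theta_j(z)=0$ whenever $\bar t\in A_j(z)$, so the sum in \eqref{eq:gap} may be taken over all $j\ge1$. Subadditivity of $x\mapsto x^{1/q}$, summation by parts and \eqref{eq:tree} then give
\begin{equation}\label{eq:miss}
m_t-m^*\ge\frac1{144}\sum_{j\ge1}r_j\big(\theta_j(z)^{1/q}-\theta_{j-1}(z)^{1/q}\big)=\frac1{288}\sum_{j\ge1}r_j\theta_j(z)^{1/q}\ge c\,\Gamma .
\end{equation}

\medskip\noindent\textit{Step 6: every procedure misses often.}
We use a second-moment computation of the kind used for paths hidden in trees \citep{ACHZ08}. Let $L_z=dP_z^n/dP_0^n$. The lengths $|J_a|$ of the nodes containing both $z$ and $z'$ sum to $\theta(A(z,z'))$. Hence
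\[
\E_0[L_zL_{z'}]=\Big(1+\frac{\theta(A(z,z'))}4\Big)^n\le\nu(A(z,z'))^{-1/4}.
\]
Let $B_1,B_2,\dots$ be the maximal cells of $\nu$-mass at most $1/e$. They are disjoint, and $\nu(A(z,z'))\le1/e$ exactly when $z$ and $z'$ lie in the same $B_i$. Put $\bar L_i=\sum_{z\in B_i}\nu(z)L_z$.

Draw $z$ from $\nu$ and then the sample from $P_z$. Let $\tilde z$ be the point $\bar t$ corresponding to the output $t=\tilde t$. With any internal randomization included in $\E_0$,
\[
\PP(\tilde t\text{ does not miss }z)=\E_0\sum_i\one\{\tilde z\in B_i\}\bar L_i\le\E_0\max_i\bar L_i\le\Big(\sum_i\E_0\bar L_i^2\Big)^{1/2}.
\]
For fixed $z$, the cells containing $z$ are nested. So $\nu\{z':\nu(A(z,z'))\le x\}\le x$ for all $x\in[0,1]$. The function $x^{-1/4}\one\{x\le1/e\}$ is non-increasing, and therefore
\[
\sum_i\E_0\bar L_i^2\le\sum_{z,z'}\nu(z)\nu(z')\frac{\one\{\nu(A(z,z'))\le1/e\}}{\nu(A(z,z'))^{1/4}}\le\int_0^{1/e}x^{-1/4}\,dx=\frac43e^{-3/4}<\frac{16}{25}.
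\]
Thus $\tilde t$ misses $z$ with probability greater than $1/5\ge\delta$. The same is then true under $P_z$ for at least one fixed $z\in S$, and \eqref{eq:miss} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Since \eqref{eq:sam} implies \eqref{eq:pop}, the first two claims follow from Theorems~\ref{thm:chain} and~\ref{thm:lower}. Under \eqref{eq:sam},
\[
\E\,\Gamma_n(T,d_{X,p})\le\Gamma_n(T,d)\,\E\sup_{s\ne t}\frac{d_{X,p}(s,t)}{d(s,t)}\le\Gamma_n(T,d).
\]
Theorems~\ref{thm:catoni} and~\ref{thm:Q2} with $v=\Delta^p$ give $m_{\hat t}-m^*\le20\Delta(\ell/n)^{1/q}+C\Gamma_n(T,d)$ with probability at least $1-\delta$. Combining this with $m_{\hat t}-m^*\le\Delta$ proves the last claim.
\end{proof}

\end{document}
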